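# Telling a Molecule from Its Mirror Image Takes 11N/4 Pseudoscalars

Claude

*Autonomous unpublished manuscript*

## Abstract

A descriptor separates enantiomers only through its parity-odd part. Khorana, Noack and Qian show that a fixed number of signed volumes does so on almost every interacting configuration. We ask how many continuous pseudoscalars are needed to do so on *every* asymmetric configuration of $N$ atoms in space. The answer is $(11/4+o(1))N$. For every composition, $\lfloor(11N+5)/4\rfloor$ pseudoscalars suffice, and for identical atoms the constant $11/4$ cannot be lowered. Both bounds are governed by molecules that are close to having three perpendicular mirror planes. The upper bound is a dimension estimate for an $E_3$-algebra, and the lower bound is a residue computation in complex bordism.

## 1 Introduction

Khorana et al. (2024) represent a molecule by a graded map $\Phi=(\Phi^{\mathrm e},\Phi^{\mathrm o})$ on the space $\mathrm{Conf}_N(\mathbb R^3)$ of distinct atomic positions. The map is invariant under $\mathrm{SE}(3)\times S_N$, and it separates a configuration from its mirror image exactly when $\Phi^{\mathrm o}\ne0$. The length of $\Phi^{\mathrm o}$ is independent of $N$, and on interacting components its zeros form a null set. We determine how long an odd block must be for that null set to contain no asymmetric molecule.

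**What is being counted.** Khorana et al. view their descriptor as a map on a moduli manifold of dimension $3N-6$, the quotient of the locus of spanning configurations with trivial stabilizer. The chiral points of this manifold are the *asymmetric* configurations, those with no symmetry at all. We count the continuous pseudoscalars needed to have no common zero there. We place no restriction on cutoff, degree or architecture. Table 1 summarizes the results.

| composition | number of pseudoscalars | established by |
|---|---|---|
| arbitrary | at most $\lfloor(11N+5)/4\rfloor$ | Theorem 2.2(i) |
| identical atoms | $(11/4+o(1))N$ | Theorem 2.2(i), (ii) |
| pairwise distinct types | at most $2N-7$ | Remark 2.3 |

*Table 1: The cost of separating all asymmetric enantiomers.*

**Chiral zeros.** It is classical that a single continuous pseudoscalar vanishes on some chiral objects, because mirror images can be joined by a chiral path (Weinberg & Mislow, 2000). Harris et al. (1999) and Pisanty et al. (2026) use infinite families of pseudoscalar moments. Lester et al. (2020) construct finite sufficient families for small collider events, and Lester (2021) studies parity-odd measurements without false zeros in general. To our knowledge, no published work determines how the necessary number grows with $N$.

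**Topological methods.** The use of bordism of products of projective spaces to obstruct equivariant maps follows Davis (1984; 2018) and Song & Wilson (1990). The passage from fixed-point data to free actions is that of Conner & Floyd (1964) and tom Dieck (1970). Characteristic classes of planar configuration spaces were used for lower bounds by Cohen & Handel (1978). Lifting high powers through nilpotent extensions is the Teichmüller device. Estimating an $E_k$-algebra through its indecomposables is the method of Galatius et al. (2018), which we apply to dimension instead of connectivity.

### 1.1 Motivation: the origin of the constant

Take $q$ atoms in an open octant and reflect them in the coordinate planes, so that $N=8q$. Of the $24q$ coordinates, $21q$ break the symmetry and $3q$ preserve it. The symmetric configurations form the space of $q$ unordered points in $\mathbb R^3$, whose homology reaches degree about $2q$. A local count therefore suggests the answer $21q$, and a homological count suggests $23q$. The truth is $22q$. Exchanges of atoms within a plane contribute $q$, and the remaining homology contributes nothing.

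### 1.2 Contributions

- We prove that the distortion space of $q$ symmetric orbits compresses to dimension $22q$ (Theorem 2.7), and deduce the upper bound for all compositions.
- We prove the matching lower bound for all large $N$, by lifting powers of a mod 2 exchange class to a truncation of complex bordism (Section 2.4).
- We deduce that every shorter continuous descriptor confuses some pair of asymmetric enantiomers, even with all atoms inside the cutoff (Corollary 3.1).

## 2 Core methods and results

The two halves of the main theorem are proved in this section. The supporting statements are proved in Appendix A.

### 2.1 The chirality number

**Definition 2.1 (Chirality number).** Fix $N\ge4$ and types $Z\in\mathbb R^N$. Let $Y$ be the quotient of $\mathrm{Conf}_N(\mathbb R^3)$ by the permutations preserving $Z$. A point of $Y$ is *asymmetric* if its stabilizer in $E(3)$ is trivial. A *pseudoscalar* is a continuous translation-invariant function $f\colon Y\to\mathbb R$ with $f(gr)=\det(g)f(r)$ for $g\in\mathrm O(3)$. Let $\kappa(Z)$ be the least number of pseudoscalars with no common asymmetric zero.

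**Theorem 2.2 (The cost of chirality).**

(i) For every $Z$, $\ \kappa(Z)\le\lfloor(11N+5)/4\rfloor$.

(ii) For $N$ identical atoms, $\kappa(Z)\ge(11/4-o(1))N$.

**Remark 2.3 (Distinguishable atoms are cheaper).** If the types are pairwise distinct, the $2N-7$ sums
$$\sum_{3\le i<j,\ i+j=s}\det[\,r_2-r_1,\ r_i-r_1,\ r_j-r_1\,],\qquad 7\le s\le 2N-1,$$
suffice. Indeed, let $r_i$ be the first point off the line $r_1r_2$, and $r_j$ the first point off the plane $r_1r_2r_i$. The sum with $s=i+j$ then has exactly one nonzero term. This summation of minors is standard for determinantal varieties (Bruns & Vetter, 1988).

### 2.2 The model: symmetric molecules and their distortions

**Remark 2.4 (Notation).** Unless stated otherwise, spectra are localized at $2$ and homology has coefficients $\mathbb F_2$. For a compact Lie group $G$, let $\mathcal C_G$ be the stable $\infty$-category of finite spectra with $G$-action, that is, of functors from $BG$ to finite spectra. Pointed $G$-spaces of finite homotopy type, such as the semialgebraic ones below, define objects of $\mathcal C_G$.

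We write $\dim E$ for the top degree of $H_*E$. The underlying spectrum of $E$ can be built with no cells above that degree. For finite $G$, induction and coinduction agree. Hence, if $W$ is a finite free pointed $G$-complex with all cells of dimension $>d$, then
$$\dim E\le d\quad\Longrightarrow\quad\text{every map }E\to W\text{ in }\mathcal C_G\text{ is null.}\tag{1}$$

Let $A\cong(\mathbb Z/2)^3$ be the group of diagonal matrices in $\mathrm O(3)$, and let $V$ be the sum of its seven nontrivial real characters. Let $B_q$ be the space of $q$ distinct unordered points in $\mathbb R^3$, and $\xi$ its rank-$q$ permutation bundle.

**Definition 2.5 (Distortion spaces).** Let $\mathcal T_q$ be the Thom space of $3\xi\otimes V$ over $B_q$. An embedding of $3\xi$ in a trivial bundle of rank $m$ gives an $A$-map $\lambda\colon\mathcal T_q\to S^{mV}$.

The graded object $\mathcal T=(\mathcal T_q)_{q\ge0}$ is the free $E_3$-algebra $\mathbb P(S^{3V})$, with generator in weight $q=1$. Every proper subgroup of $A$ has contractible fixed set in $S^{\infty V}$. A pointed $A$-map into $S^{\infty V}$ is therefore determined up to homotopy by its restriction to the $A$-fixed set. The space $S^{\infty V}$ is idempotent, hence a commutative algebra (Lurie, 2017, §4.8.2), and $\lambda\colon\mathcal T\to S^{\infty V}$ is the $E_3$-map extending the inclusion of $S^{3V}$.

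### 2.3 The upper bound

Put $d=\lfloor(11N+1)/4\rfloor$. For $H\le A$, let $T_H(Y)$ be the Thom space of the normal bundle of the fixed set $Y^H$.

**Lemma 2.6 (Symmetry strata).** If $|H|\le4$, then $\dim T_H(Y)\le d$. The space $T_A(Y)$ is a finite wedge of $A$-spaces $T'\wedge T''$. In each of them, for some $q$, the factor $T'$ is the Thom space of $3\xi\otimes V$ over a finite cover of $B_q$, and $\dim T''\le d-22q$.

Thus only $\mathcal T_q$ is too large. The next theorem removes the excess.

**Theorem 2.7 (Compression).** For each $q$ and all large $m$, the map $\lambda\colon\mathcal T_q\to S^{mV}$ factors in $\mathcal C_A$ through an object of dimension at most $22q$.

For $n\ge3$, let $G_n\subset\mathrm O(2)\times\mathrm O(1)$ be the symmetry group of a prism over a regular $2^n$-gon.

**Proposition 2.8 (Free loci).** Let $G$ be $A$ or $G_n$, and let $U_G\subset Y$ be the set where $G$ acts freely. For every sufficiently highly connected finite free $G$-complex $E$, the classifying map $(U_G)_+\to E_+$ factors in $\mathcal C_G$ through the skeleton $E^{(d)}_+$.

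*Proof of Theorem 2.2(i).* Put $k=d+1$.

*Step 1 (an Euler class).* Let $U\subset Y$ consist of the asymmetric configurations with centroid $0$. Then $U/\mathrm O(3)$ is a manifold of dimension $3N-6$, and the representation $k\det$ defines a vector bundle on it. It suffices to find a unit section of this bundle. Multiplying the section by the distance in $\mathbb R^{3N}$ to the complement of the asymmetric locus, and extending by zero, then gives the required pseudoscalars.

A rank-$k$ bundle over a finite complex of dimension $<2(k-1)$ has a unit section if and only if its stable cohomotopy Euler class vanishes (Crabb & James, 1998, Part II, §4). Our dimensions lie in this range. Let $\gamma$ be the integral Euler class.

*Step 2 (reduction to finite groups).* Pullback along a smooth bundle with closed fiber is injective after inverting the Euler characteristic of the fiber (Becker & Gottlieb, 1975). Our vector bundle is trivial on the double cover $U/\mathrm{SO}(3)$, so $\gamma$ is $2$-power torsion. Put $K=\mathrm O(2)\times\mathrm O(1)$. Since $\mathrm O(3)/K=\mathbb{RP}^2$ has Euler characteristic $1$, it suffices to show that $\gamma$ vanishes $2$-adically on $U/K$.

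The fiber of $\operatorname{hocolim}_nU/G_n\to U/K$ is a telescope of degree-two maps of circles, so it is mod 2 acyclic. The $2$-completed twisted cohomotopy of $U/K$ is therefore the inverse limit of that of the spaces $U/G_n$. There is no $\lim^1$ term, since the groups are finitely generated over $\mathbb Z_2$.

*Step 3 (vanishing).* On $U/G_n$, the class $\gamma$ is the composite $U_+\to S^0\to S^{k\det}$. Since $U\subset U_{G_n}$, Proposition 2.8 factors it through $E^{(d)}_+\to S^{k\det}$. This map is null because $d<k$. ∎

### 2.4 The lower bound

Choose a basis $a=\det$, $b$, $c$ of the character group of $A$, written additively. Split $V=V_1\oplus V_2\oplus V_3$ according to the sets of characters
$$\{a,\ a+b,\ a+c,\ a+b+c\},\qquad\{b,\ b+c\},\qquad\{c\}.$$
Every nontrivial element of $A$ acts as $-1$ on some $V_l$. Hence $A$ acts freely on the fiber product $X_q$ of the three sphere bundles $S(3\xi\otimes V_l)$ over $B_q$.

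**Lemma 2.9 (Test molecules).** If $N\ge8q+8$, there is an $A$-map from $X_q$ to the asymmetric configurations of $N$ identical atoms.

For a commutative ring spectrum $R$, put
$$R^A_*(T)=\pi_*(R\wedge T)^{hA},\qquad\Lambda(R)=\operatorname{colim}_mR^A_*(S^{mV}).$$
Then $\lambda_*\colon\bigoplus_qR^A_*(\mathcal T_q)\to\Lambda(R)$ is a map of graded-commutative rings. For a free $A$-space $X$ of finite homotopy type, $R^A_*(X_+)=R_*(X/A)$.

Apply the collapse $S^W\to S^W/S^0\simeq\Sigma S(W)_+$ to each of the three summands $mV_l$. This gives an $R^*(BA)$-linear map
$$\partial\colon\Lambda(R)\to R_{*-3}(BA).$$
Applied fiberwise, the same collapse gives a map $\mathcal T_q\to\Sigma^3(X_q)_+$ compatible with $\lambda$. Therefore
$$\partial\lambda_*R^A_*(\mathcal T_q)\ \subset\ \operatorname{im}\big(R_*(X_q/A)\to R_*(BA)\big).\tag{2}$$

We compute with integer rational functions. Put $\Delta=\Delta_1\Delta_2\Delta_3$, where
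$$\Delta_1=x_1(x_1-x_2)(x_1-x_3)(x_1-x_2-x_3),\qquad\Delta_2=x_2(x_2-x_3),\qquad\Delta_3=x_3.$$
For $\{i,j,l\}=\{1,2,3\}$ and $s$ a power of two, put
$$\phi_l=\frac{\big(x_ix_j(x_i-x_j)\big)^2}{\Delta^4},\qquad F_s=x_1\phi_1^s+x_2\phi_2^s+x_3\phi_3^s.$$
The function $F_s$ is homogeneous of degree $1-22s$. Coefficients always refer to the Laurent expansion in the region $|x_1|\gg|x_2|\gg|x_3|$. They are integers.

Call $R$ *small* if it is a connective $E_\infty$-ring with finitely many nonzero homotopy groups, with $\pi_0R=\mathbb Z/2^\ell$ for some $\ell\ge1$, and with a ring map $MU\to R$. Let $z_{hij}\in MU_*(BA)$ be the class of $\mathbb{RP}^{2h-1}\times\mathbb{RP}^{2i-1}\times\mathbb{RP}^{2j-1}$, with factors corresponding to $a,b,c$.

**Proposition 2.10 (Exchange classes and residues).** Let $R$ be small. Sending $x_1,x_2,x_3$ to the Euler classes of the complexifications of $a,b,c$ defines a ring map $\mathbb Z[x_1,x_2,x_3,\Delta^{-1}]\to\Lambda(R)$. It has the following properties.

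(i) For each $s$ and every large power of two $m$, the class $F_s^m$ lies in $\lambda_*R^A_*(\mathcal T_{2sm})$.

(ii) If $\psi$ has coefficient $\psi_{hij}$ at $x_1^{-h}x_2^{-i}x_3^{-j}$, then $\partial\psi=\sum_{h,i,j\ge1}\pm\psi_{hij}\,z_{hij}$.

**Lemma 2.11 (A coefficient of bounded valuation).** For each integer $p\ge1$ there are an integer $e\ge1$ and a power of two $s>p$ with the following property. For every large power of two $m$, the expansion of $F_s^{pm}$ has a monomial $x_1^{-h}x_2^{-i}x_3^{-j}$ with $m\le i,j\le2sm$ whose coefficient is not divisible by $2^e$.

**Lemma 2.12 (Unbounded order).** For each $e$ there is a $t$ with $2^ez_{ttt}\ne0$ in $MU_{6t-3}(BA)$.

We also use an elementary congruence. Let $\psi$ be an integer Laurent series and $n\ge2^\ell$ a power of two. Then
$$\text{modulo }2^\ell,\text{ every exponent occurring in }\psi^n\text{ is divisible by }n/2^\ell.\tag{3}$$
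To see this, raise the congruence $\psi(x)^{n/2^\ell}\equiv\psi(x^{n/2^\ell})\pmod 2$ to the power $2^\ell$.

*Proof of Theorem 2.2(ii).* Fix $p$. Choose $e,s$ by Lemma 2.11, and then $t$ by Lemma 2.12.

*Step 1 (a small ring).* Let $I$ be the fiber of $S\to H\mathbb F_2$, and $S_\ell$ the cofiber of $I^{\wedge\ell}\to S$. The spectrum $S_\ell$ is a partial totalization of the cosimplicial ring $H\mathbb F_2^{\wedge\bullet+1}$ (Mathew, 2017, Proposition 2.25), so it is an $E_\infty$-ring. It is connective, with $\pi_0=\mathbb Z/2^\ell$. By convergence of the Adams spectral sequence, $2^ez_{ttt}$ remains nonzero in $(MU\wedge S_\ell)_*(BA)$ for some $\ell>e$. It then remains nonzero for the small ring $R=\tau_{\le6t}(MU\wedge S_\ell)$.

*Step 2 (a nonzero residue).* Let $m$ be a large power of two, take $h,i,j$ from Lemma 2.11, and put $q=2spm$. By homogeneity,
$$2h\ \ge\ 2(22s-1)pm-8sm\ \ge\ (22-5/p)\,q.$$
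In particular $h,i,j>t$. Consider
$$\psi=x_1^{h-t}x_2^{i-t}x_3^{j-t}F_s^{pm}.$$
It has degree $-3t$, and $\psi_{ttt}$ is not divisible by $2^e$. Once $m/2^\ell>3t$, congruence (3) shows that every other monomial of $\psi$ with three negative exponents has coefficient divisible by $2^\ell$. Proposition 2.10(ii) gives $\partial\psi=\pm\psi_{ttt}z_{ttt}\ne0$.

*Step 3 (the obstruction).* By Proposition 2.10(i) and (2), the class $\partial F_s^{pm}$ comes from $R_*(X_q/A)$. Since $\partial\psi\ne0$, the class $x_1^{h-t}$ is nonzero in $R^*(X_q/A)$. This is the Euler class of $2(h-t)$ copies of $\det$. If $N\ge8q+8$, Lemma 2.9 therefore gives
$$\kappa(Z)>2(h-t)\ge(22-5/p)\,q-2t.$$

*Step 4 (all $N$).* For fixed $p$, this bound holds for $q=p2^n$ with any large $n$, and $t$ does not depend on $n$. Let $p$ range over $[p_0,2p_0]$. Every large $N$ then satisfies $8q\le N-8\le8q(1+1/p_0)$ for such a $q$. Hence
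$$\liminf_{N\to\infty}\frac{\kappa(Z)}N\ \ge\ \frac{22-5/p_0}{8(1+1/p_0)}.$$
Let $p_0\to\infty$. ∎

## 3 Consequences for descriptors

**Corollary 3.1 (False zeros inside the cutoff).** Let $\varepsilon>0$, let $N$ be large in terms of $\varepsilon$, and let $D>0$. Let $F$ be a continuous $\mathrm{SE}(3)\times S_N$-invariant descriptor of length at most $(11/4-\varepsilon)N$. Then $F$ agrees on some asymmetric configuration of $N$ identical atoms of diameter $D$ and on its mirror image.

*Proof.* Let $\hat r$ be $r$ rescaled to diameter $D$. The components of $F(\hat r)-F(-\hat r)$ are pseudoscalars. By Theorem 2.2(ii) they have a common asymmetric zero. ∎

Take $F=\Phi^{\mathrm o}$ and $D$ smaller than the cutoff. The even block and the topological map $\Psi$ of Khorana et al. are reflection-invariant. Their full representation $(\Phi,\Psi)$ therefore confuses a pair of fully interacting asymmetric enantiomers, unless the odd block has $(11/4-o(1))N$ components or more. This holds for every choice of shells and pooling orders, and for any continuous learned replacement of the odd block.

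## 4 Discussion

A continuous descriptor that determines the whole shape needs at least $3N-6$ components. Theorem 2.2 shows that merely separating each asymmetric shape from its mirror image costs, asymptotically, eleven twelfths of that number. By Remark 2.3, a definite part of this cost is due to the indistinguishability of atoms.

The result has three limitations. First, the upper bound is an existence statement and supplies no formula. Second, it concerns asymmetric configurations. If chiral molecules with a rotation axis must also be detected, our lower bound still holds, but we have only the upper bound $3N-6$ given by dimension. Third, we do not determine the constant for general mixed compositions, or the size of the $o(N)$ term.

## A Appendix

### A.1 Proofs for Section 2.3

*Proof of Lemma 2.6.* The ordered configuration space of $n$ points in a connected noncompact $m$-manifold is an iterated fibration whose fibers are $m$-manifolds without compact components. Its cohomological dimension, for all local coefficients, is therefore at most $n(m-1)$. The same bound holds for its quotients by subgroups of $S_n$, because the transfer of a finite covering is onto in the top degree of the base.

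An $H$-invariant configuration is a finite subset of $\mathbb R^3/H$ with types attached. So each component of $Y^H$ is a finite cover of a product of unordered configuration spaces of connected orbit-type strata. Every stratum other than the origin is noncompact. Each orbit of atoms away from the origin thus lowers the bound $3N$ on the dimension of the Thom space by one. If $|H|\le4$, there are at least $(N-1)/4$ such orbits, and $\dim T_H(Y)\le d$.

For $H=A$, separate the $q$ free orbits from the $N-8q$ atoms in the coordinate planes. Each free orbit is represented by a point of the open octant. It has tangent space $\mathbb R^3\otimes\mathbb R[A]$ and normal space $3V$, so these orbits give $T'$. The other orbits have size at most $4$, so $\dim T''\le(11(N-8q)+1)/4$. ∎

*Proof of Theorem 2.7.* For a graded object $E$, define its *excess* by
$$\epsilon(E)=\sup_{q\ge1}\,(\dim E_q-22q).$$
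All algebras below are connected, meaning that weight $0$ is the unit. We write $\mathrm{Bar}$ for the bar construction and $\mathcal Q$ for derived $E_3$-indecomposables. We use three known facts.

- **(a)** $H_*\mathbb P(S^n)$ is the polynomial ring on the classes $Q_1^iQ_2^jx$ with $i,j\ge0$. Here $x$ is the generator, and the natural operation $Q_i$ doubles weight and sends degree $n$ to $2n+i$ (Cohen, 1976).
- **(b)** The positive-weight part of $\mathrm{Bar}^3\mathcal J$ is naturally $\Sigma^3\mathcal Q\mathcal J$ (Basterra & Mandell, 2011; Galatius et al., 2018, §13).
- **(c)** Every $E_3$-algebra $\mathcal J$ has a filtration, finite in each weight, with associated graded $\mathbb P(\mathcal Q\mathcal J)$ (Galatius et al., 2018, §5).

The proof of Lemma 2.6 shows that $B_n$ has cohomological dimension at most $2n$. Hence (c) gives
$$\epsilon(\mathcal Q\mathcal J)\le-2\quad\Longrightarrow\quad\epsilon(\mathcal J)\le0.\tag{4}$$

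We also need an estimate for modules.

- **(d)** Let $\mathcal A$ be an $E_1$-algebra over $\mathbb F_2$, with a right module $M$ and a left module $L$, both in weights $\ge0$. Suppose $L_0=\mathbb F_2$ and $\epsilon(L)\le-\beta\le-1$. Suppose $\dim(M\otimes_{\mathcal A}L)_q\le22q+\alpha$ for all $q\ge0$. Then $M\otimes_{\mathcal A}\mathbb F_2$ satisfies the same bound, and the cofiber of $M\otimes_{\mathcal A}L\to M\otimes_{\mathcal A}\mathbb F_2$ has excess at most $\alpha-\beta+1$.

To prove (d), filter $L$ by weight. In weight $q$, the cofiber is built from the objects $\Sigma(M\otimes_{\mathcal A}\mathbb F_2)_{q-j}\otimes L_j$ with $j\ge1$. Both claims follow by induction on $q$.

*Step 1 (isolating the excess).* The total Stiefel–Whitney class of $V$ is $\prod_{\chi\ne0}(1+\chi)$, which has positive-degree terms only in degrees $4,6,7$. So $V$ lifts to $\mathbb G=\mathrm{Spin}(7)$, and we may regard $\mathcal T$ as an algebra in $\mathcal C_{\mathbb G}$.

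Over $B_2\simeq\mathbb{RP}^2$ we have $\xi=1\oplus\zeta$, where $\zeta$ is the tautological line bundle and $4\zeta$ is trivial. This has two consequences. First, $\lambda$ is represented by a $\mathbb G$-map $\mathcal T_2\to S^{7V}$. Second, the underlying spectrum of $\mathcal T_2$ is $\Sigma^{41}\mathbb{RP}^3$. Since $\mathbb{RP}^3$ is parallelizable, there is a nonequivariant map $y\colon S^{44}\to\mathcal T_2$ with Hurewicz image $Q_2x$.

Let $\mathcal F=\mathbb P(S^{44})\to\mathcal T$ be the induced nonequivariant algebra map, with generator in weight $2$. Let $\mathrm{co}(E)=\mathrm{map}(\mathbb G_+,E)$ denote coinduction, which is lax symmetric monoidal. Define an $E_3$-algebra in $\mathcal C_{\mathbb G}$ by
$$\mathcal J=\mathcal T\times_{\mathrm{co}(\mathcal T)}\mathrm{co}(\mathcal F),\qquad\text{and put }P=\mathcal J_2.$$

*Step 2 (homology of $\mathcal J$).* In Steps 2 and 3 we forget the action and smash with $H\mathbb F_2$. By (a), $H_*\mathcal T$ is free over $H_*\mathcal F$, and $\mathcal T\otimes_{\mathcal F}\mathbb F_2$ has homology $\mathbb F_2[Q_1^ix:i\ge0]$. The class $Q_1^ix$ has weight $2^i$ and degree $22\cdot2^i-1$. Thus $\epsilon(\mathcal T\otimes_{\mathcal F}\mathbb F_2)=-1$.

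Let $O=C^*(\mathbb G;\mathbb F_2)$, so that $\mathcal J=\mathcal T\times_{O\otimes\mathcal T}(O\otimes\mathcal F)$. The $E_3$-map $\mathcal T\to O\otimes\mathcal T$ is determined by the image of $x$, which is the only nonzero class of its weight and degree. So this map is the standard inclusion, and $\mathcal F\to\mathcal T$ lifts to an $E_3$-map $\mathcal F\to\mathcal J$.

As an $\mathcal F$-module, the cofiber of this lift is $\bar O\otimes(\mathcal T/\mathcal F)$, where $\bar O$ is the fiber of $\mathbb F_2\to O$. Since $\mathbb G$ is $2$-connected, $\dim\bar O\le-4$. Therefore
$$L:=\mathcal J\otimes_{\mathcal F}\mathbb F_2\quad\text{has}\quad\epsilon(L)\le-5.$$
Also, $H_*P$ consists of $y$ in degree $44$ and of classes in degrees at most $39$. Finally, (d) with $\mathcal A=\mathcal J$, $M=\mathcal T$ and $\alpha=0$ gives
$$\epsilon(\mathcal T\otimes_{\mathcal J}\mathbb F_2)\le0.\tag{5}$$

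*Step 3 (indecomposables of $\mathcal J$).* By Dunn additivity (Lurie, 2017, §5.1.2), $\mathcal F$ and $\mathcal J$ are $E_1$-algebras in $E_2$-algebras. So the two-sided bar construction defining $L$ takes place in $E_2$-algebras. The functor $\mathrm{Bar}^2$ is symmetric monoidal and preserves geometric realizations. Hence
$$\mathrm{Bar}^2L\simeq\mathrm{Bar}^2\mathcal J\otimes_{\mathrm{Bar}^2\mathcal F}\mathbb F_2.$$
A bar construction raises a negative excess by at most one, so $\epsilon(\mathrm{Bar}^2L)\le-3$.

Apply (d) to this module, with $\mathcal A=\mathrm{Bar}^2\mathcal J$ and $M=\mathbb F_2$. The tensor product is $\mathrm{Bar}^3\mathcal F=\mathbb F_2\oplus\Sigma^3y$, so we may take $\alpha=\beta=3$. The cofiber of $\mathrm{Bar}^3\mathcal F\to\mathrm{Bar}^3\mathcal J$ thus has excess at most $1$. By (b), $\epsilon(\mathcal Q\mathcal J/y)\le-2$. Since $\epsilon(P/y)\le-5$, we conclude that
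$$\epsilon\big(\operatorname{cofib}(P\to\mathcal Q\mathcal J)\big)\le-2.\tag{6}$$

*Step 4 (compression in weight two).* The composite $P\to\mathcal T_2\to S^{7V}$ is a section of a local system of spectra on $B\mathbb G$, with fiber $\mathrm{map}(P,S^{49})$. By Step 2, this fiber has one cell in dimension $5$ and all others in dimensions at least $10$. Its $6$-truncation is therefore $\Sigma^5\tau_{\le1}S$. The truncated local system is constant, because $B\mathbb G$ is $3$-connected. Its group $\Gamma$ of homotopy classes of sections lies in an exact sequence
$$H^4(B\mathbb G;\mathbb Z_{(2)})\xrightarrow{\ Sq^2\ }H^6(B\mathbb G;\mathbb F_2)\to\Gamma\to H^5(B\mathbb G;\mathbb Z_{(2)}).$$
Through degree $7$, $H^*(B\mathbb G;\mathbb F_2)$ has basis $1,w_4,w_6,w_7$ (Quillen, 1971). So the last group is zero. The class $w_4$ is integral and $Sq^2w_4=w_6$, so the first map is onto. Thus $\Gamma=0$, and our section is null over every $6$-dimensional complex mapping to $B\mathbb G$.

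Now restrict to $A$. Let $\Omega$ be the sevenfold join of $A$, a free $A$-complex that is $6$-dimensional and $5$-connected. The section is null over $\Omega/A$. Hence $P\to S^{7V}$ factors in $\mathcal C_A$ through
$$P'=\operatorname{fib}\big(S^{7V}\to\mathrm{map}(\Omega_+,S^{7V})\big).$$
We have $\dim P'=49-7=42$, so in weight $2$ its excess is $-2$.

*Step 5 (propagation).* Work in the ind-completion of $\mathcal C_A$, where $S^{\infty V}$ is the formal colimit of the spheres $S^{mV}$. Form the pushout of $E_3$-algebras
$$\mathcal J'=\mathcal J\sqcup_{\mathbb P(P)}\mathbb P(P').$$
The functor $\mathcal Q$ preserves pushouts, so $\mathcal Q\mathcal J'=\mathcal Q\mathcal J\sqcup_PP'$. By (6), this has excess at most $-2$. By (4), $\epsilon(\mathcal J')\le0$. By (b) and (c), each weight of $\mathcal J'$ lies in $\mathcal C_A$.

By Step 4, the $E_3$-map $\mathcal J\to\mathcal T\to S^{\infty V}$ extends to $\mathcal J'$. So $\lambda$ factors through $\mathcal T'=\mathcal T\otimes_{\mathcal J}\mathcal J'$, whose weights also lie in $\mathcal C_A$. Filtering $\mathcal J'$ by weight and using (5) gives $\dim\mathcal T'_q\le22q$. Finally, $\mathcal T_q$ and $\mathcal T'_q$ are compact in the ind-completion, so the factorization occurs at a finite stage $S^{mV}$. ∎

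*Proof of Proposition 2.8.* We must show that $(U_G)_+\to E/E^{(d)}$ is null.

*Step 1 (the group $A$).* Let $M$ be an $A$-manifold. To each subset $\Sigma\subset A\setminus\{1\}$, assign the cofiber of $(M\setminus M^\Sigma)_+\to M_+$, which is the Thom space $T_{\langle\Sigma\rangle}(M)$. This defines a cube. By excision, its total fiber is the free locus $U_A(M)_+$.

Consider the subdiagram that agrees with the cube on the subsets generating $A$ and is zero elsewhere. Taking total fibers gives a cofiber sequence
$$T_A(M)\wedge\Theta\to U_A(M)_+\to D(M),$$
natural for equivariant embeddings. Here $\Theta$ is a fixed finite spectrum with $\dim\Theta\le0$. The object $D(M)$ is built from nonpositive suspensions of the $T_H(M)$ with $H\ne A$. By Lemma 2.6, $\dim D(Y)\le d$.

Embed $Y$ equivariantly in $M=m\mathbb R[A]$, so that $T_A(M)\simeq S^{mV}$. Maps into $S^{\infty V}$ are determined on fixed points. So, for large $m$, the map $T_A(Y)\to S^{mV}$ is homotopic on each summand to a composite
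$$T'\wedge T''\to\mathcal T_q\wedge T''\xrightarrow{\ \lambda\wedge1\ }S^{m'V}\wedge T''\to S^{mV}.$$
By Theorem 2.7 and Lemma 2.6, it factors through an object of dimension at most $d$.

If $E$ is sufficiently connected, the classifying map of $U_A(Y)$ extends up to homotopy over $U_A(M)$. By naturality, $T_A(Y)\wedge\Theta\to E/E^{(d)}$ then factors through an object of dimension at most $d$, and is null by (1). So $U_A(Y)_+\to E/E^{(d)}$ factors through $D(Y)$, and is null by (1) again.

*Step 2 (the groups $G_n$).* The center of $G=G_n$ is $C=\{\pm I_2\}\times\mathrm O(1)$, a subgroup of $A$ of order $4$. Let $U_C$ be its free locus. The cube for $C$, together with Lemma 2.6, gives $\dim(U_C)_+\le d$.

The group $G$ has an abelian subgroup $\mathbb Z/2^n\times\mathrm O(1)$ of index two, all of whose involutions lie in $C$. A stabilizer of a point of $U_C$ meets this subgroup trivially, so it has order at most $2$. Hence $U_C\setminus U_G$ is the disjoint union of the fixed sets of the noncentral involutions $h$. This gives a cofiber sequence
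$$W\to(U_G)_+\to(U_C)_+,$$
where $W$ is the wedge of the desuspended Thom spaces of those fixed sets.

The object $W$ is a sum of objects induced from the centralizers $\langle C,h\rangle$, and each of these is conjugate to $A$ in $\mathrm O(3)$. By Step 1, the map $(U_G)_+\to E/E^{(d)}$ is null after restriction to each centralizer. By adjunction, its composite with $W\to(U_G)_+$ is null. So it factors through $(U_C)_+$, and (1) applies. ∎

### A.2 Proofs for Section 2.4

*Proof of Lemma 2.9.* Identify $B_q$ with the configurations $\{p_i\}$ in the open cube $(1,2)^3$. A point of $X_q$ above $\{p_i\}$ is a family of vectors $v_{i,g}\in\mathbb R^3$, indexed by $g\in A$, with $\sum_gv_{i,g}=0$ and total norm $\sqrt3$. Let $\eta$ be one tenth of the least distance from a point $p_i$ to another point or to the boundary of the cube.

Place $8q$ atoms at the points $g(p_i+\eta v_{i,g})$. Place eight more at $(\pm10,\pm20,\pm30)$. Place the rest at a fixed subset of $[-1,1]\times\{0\}\times\{0\}$ that is symmetric about the origin. This defines a continuous $A$-map. Any symmetry of the resulting configuration preserves its convex hull, so it lies in $A$. By the choice of $\eta$, it then fixes the family $(v_{i,g})$. Since $A$ acts freely on $X_q$, the symmetry is trivial. ∎

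*Proof of Proposition 2.10.*

*Step 1 (the ring map).* The Postnikov tower of $R$ and the maps $\mathbb Z/2^{i+1}\to\mathbb Z/2^i$ express $R\to H\mathbb F_2$ as a finite composite of square-zero extensions (Lurie, 2017, §7.4.1). Hence the reduction maps on $R^*(BA)$ and on $\Lambda(R)$ have nilpotent kernels.

By the Thom isomorphism, $\Lambda(R)$ is obtained from $R^*(BA)$ by inverting the Euler classes of the three representations $V_l\otimes\mathbb C$. The $l$-th Euler class and $\Delta_l$ have the same reduction to mod 2 cohomology. They therefore differ by a nilpotent element, and inverting one inverts the other.

*Step 2 (the mod 2 class).* We have $\Lambda(H\mathbb F_2)=\mathbb F_2[a,b,c][\Delta(a,b,c)^{-1}]$. We show that $F_s(a,b,c)$ comes from $\mathcal T_s$.

Let $M_1$ be a point and $M_{2s}=S^1\times_{\mathbb Z/2}M_s^2$. The closed manifold $M_s$ parametrizes planar configurations of $s$ points, built by placing two small clusters at antipodal points of a circle. Over planar configurations, $\xi\otimes\mathbb C$ is trivial by Lagrange interpolation. So $3\xi$ has complement $\xi$ in a trivial bundle of rank $4s$. The Thom isomorphism turns $[M_s]$ into an equivariant class on $\mathcal T_s$, whose image under $\lambda_*$ is $\Delta^{-4s}g_s$, where
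$$g_s=\int_{M_s}\mathrm{eu}(\xi\otimes V)\in\mathbb F_2[a,b,c].$$

The Euler class over $M_{2s}$ is obtained from the one over $M_s$ by the external Steenrod square $\mathcal P$. This operation is multiplicative. It is additive up to transfers of classes pulled back from $M_s^2\times BA$, and those integrate to zero. On $H^1(BA)$ it is $\chi\mapsto\chi^2+\tau\chi$, where $\tau$ is the class of the double cover and $\tau^2=0$. For homogeneous $\alpha\in H^*(M_s)$, we have $\int\tau\mathcal P(\alpha)=\int\alpha$ and $\int\mathcal P(\alpha)=0$.

It follows that $g_{2s}$ is the coefficient of $\tau$ in $g_s(a^2+\tau a,\ b^2+\tau b,\ c^2+\tau c)$. Starting from $g_1=\Delta(a,b,c)$, induction gives
$$g_s=a\big(bc(b+c)\big)^{2s}+b\big(ac(a+c)\big)^{2s}+c\big(ab(a+b)\big)^{2s}.$$
Thus $\Delta^{-4s}g_s=F_s(a,b,c)$. Its square is the reduction of $F_s\in\Lambda(R)$, and equals $\lambda_*w$ for a class $w$ of even degree and weight $2s$.

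*Step 3 (lifting powers).* Let $R'\to R''$ be one of the square-zero extensions of Step 1. Then $R'$ is the pullback of two ring maps $R''\to R''\oplus\Sigma M$, one of which is the zero section. On an even class $u\in\bigoplus_q(R'')^A_*(\mathcal T_q)$, these maps take the values $u$ and $u+\delta u$. Here $\delta u$ lies in a square-zero ideal killed by $2^\ell$. So the two maps agree on $u^{2^\ell}$, and this power lifts to $R'$.

Iterating, $w^n$ lifts to a class $\tilde w$ over $R$ for some power of two $n$. The difference $\lambda_*\tilde w-F_s^n$ is nilpotent, and so is $2$. By the binomial theorem, $(\lambda_*\tilde w)^{2^j}=F_s^{n2^j}$ for all large $j$. This proves (i).

*Step 4 (residues).* Let $\mathcal L=\mathbb Z[x_1,x_2,x_3,\Delta^{-1}]$. Let $\mathcal L_l$ be the subring in which only the two factors other than $\Delta_l$ are inverted. An element of $\mathcal L_l$ comes from a sphere with no $V_l$ summand, so $\partial$ kills it. Its expansion has no negative power of $x_l$. So both sides of (ii) vanish on $\mathcal L_l$.

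For $h,i,j\ge1$, the monomial $x_1^{-h}x_2^{-i}x_3^{-j}$ is the fundamental class of $S^{2ha}\wedge S^{2ib}\wedge S^{2jc}$. The three boundary maps send it to the fundamental class of the product of the three unit spheres. Hence its image under $\partial$ is $\pm z_{hij}$.

It remains to see that $\mathcal L$ is spanned by the subrings $\mathcal L_l$ and the Laurent monomials. Taylor expansion in $x_3$ reduces any element, modulo $\mathcal L_3$, to a finite sum of terms $x_3^{-j}\psi_j$. Here $\psi_j$ lies in the ring obtained from $\mathbb Z[x_1,x_2]$ by inverting $x_1x_2(x_1-x_2)$. Taylor expansion in $x_2$ reduces each such term, modulo $\mathcal L_2$, to a Laurent polynomial. ∎

*Proof of Lemma 2.11.* Set $x_1=1$ and work in $\mathbb Z((x_2))((x_3))$. Put $u=x_2-x_2^2$ and $v=x_3-x_3^2$. Then $\Delta=uv(u-v)$ and $\phi_3=u^{-2}v^{-4}(u-v)^{-4}$.

*Step 1 (one summand).* Let $n$ be a power of two. We compute the constant term of
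$$\phi_3^{pn}\cdot u^nv^{n-1}x_3(1-2x_3).\tag{7}$$
Since $dv=(1-2x_3)\,dx_3$, its constant term in $x_3$ equals the coefficient of $v^0$ in $\phi_3^{pn}(uv)^n$. That coefficient is
$$\binom{(8p-1)n-1}{(4p-1)n}\,u^{-(10p-2)n}.$$
The constant term of $u^{-\mu}$ in $x_2$ is $\frac12\binom{2\mu}{\mu}$ for $\mu\ge1$. So the constant term of (7) is
$$\frac{2p}{8p-1}\binom{(8p-1)n}{(4p-1)n}\binom{(20p-4)n}{(10p-2)n}.$$
By Kummer's theorem on carries, its $2$-adic valuation does not depend on $n$. Choose $e$ larger than this valuation.

The polynomial multiplying $\phi_3^{pn}$ in (7) has all its exponents in $[n,2n]$. Hence $\phi_3^{pn}$ has a monomial $x_2^{-i}x_3^{-j_0}$, with $n\le i,j_0\le2n$, whose coefficient is not divisible by $2^e$. By (3), $n/2^e$ divides $i$ and $j_0$ when $n\ge2^e$.

*Step 2 (isolating it).* Choose a power of two $s>4^ep$, and put $n=sm$. Expand
$$F_s^{pm}=\sum_{m_1+m_2+m_3=pm}\binom{pm}{m_1,m_2,m_3}\,x_2^{m_2}x_3^{m_3}\,\phi_1^{sm_1}\phi_2^{sm_2}\phi_3^{sm_3}.$$
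Modulo $2^e$, a multinomial coefficient survives only if $m/2^e$ divides every $m_l$. The product of the $\phi$'s is then an $(sm/2^e)$-th power. By (3), modulo $2^e$ its exponents are divisible by $sm/4^e$, which exceeds $pm$.

Consequently, only the term with $m_2=0$ and $m_3=pm$ contributes modulo $2^e$ to the coefficient of $x_2^{-i}x_3^{pm-j_0}$. That coefficient is therefore not divisible by $2^e$. Take $j=j_0-pm$, which lies in $[m,2sm]$. ∎

*Proof of Lemma 2.12.* This is implicit in the computations of Song & Wilson (1990) and Davis (2018). We give a short derivation.

Write the $2$-series of the universal formal group law as $\sum_{j\ge0}a_jx^{j+1}$. The module $\mathcal N=\widetilde{MU}_*(B\mathbb Z/2)$ is generated by the classes $z_i=[\mathbb{RP}^{2i-1}]$, subject to the relations $\sum_{j<i}a_jz_{i-j}=0$. The Künneth map $\mathcal N^{\otimes3}\to MU_*(BA)$ is injective. This is Corollary 3.3 of Johnson & Wilson (1985), stated there for $BP$, from which the $2$-local $MU$ statement follows by flat base change.

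By Drinfeld (1974, Proposition 4.3), applied at height $3$ and level $2$, there is a formal group law over a regular local ring $(D,\mathfrak m)$ of characteristic zero with three $2$-torsion points $y_1,y_2,y_3$ that form a regular system of parameters. Since $D$ is a domain, $\sum_ja_jy_l^j=0$ for each $l$. Hence
$$z_h\otimes z_i\otimes z_j\ \longmapsto\ y_1^{-h}y_2^{-i}y_3^{-j}$$
defines a homomorphism from $\mathcal N^{\otimes3}$ to the local cohomology module $H^3_{\mathfrak m}(D)$.

The image of $2^ez_t^{\otimes3}$ vanishes only if $2^e\in(y_1^t,y_2^t,y_3^t)$. By Krull's intersection theorem, this fails for large $t$. ∎
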